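\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Li}{\mathrm{Li}_2}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimality of orthogonal pilot allocation for logarithmic rewards over Gauss--Markov fading channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a base station should use a limited supply of pilots to track the channels of many users. The scheduling literature gives each pilot to a single user and obtains a restless bandit problem. A pilot can also be shared: the base station then observes a linear combination of channels and relies on their memory to separate them. We ask whether sharing can do better. The channels are independent continuous-time Gauss--Markov processes with arbitrary coherence times, a pilot sent alone reveals a channel exactly, the average pilot rate is limited, and the reward of a user is a decreasing function of its estimation error $s$. We prove that if every reward is convex in $\log(1/s)$, then periodic orthogonal pilots attain the whole throughput region of all adaptive linear training schemes. Whittle's relaxation is therefore a converse for all such schemes. For the zero-forcing rate formula at finite SNR, we prove optimality at operating points whose errors stay below an explicit level, which tends to $1/4$ as the SNR grows. For general convex rewards sharing saves at most half of the pilots, and for the weighted mean square error we show that it can be strictly better than every allocation.
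\end{abstract}

\section{Introduction}

A multi-antenna base station (BS) can serve many users at once only if it knows their channels. In time division duplex systems this channel state information (CSI) comes from uplink pilots, and there are often many more users than orthogonal pilots. When several users send the same pilot, the BS observes only a mixture of their channels. This effect is known as pilot contamination \cite{Marzetta}.

Channel memory eases the shortage, since a channel that was measured recently can still be predicted. Larra\~naga, Assaad, Destounis and Paschos \cite{LADP} use this idea for finite-state Markov channels. They give each pilot to one user, serve the other users with outdated CSI, and obtain a restless bandit problem \cite{Whittle}. For an approximation of this problem they derive Whittle's index and study its optimality when there are many users. Intermittent training of users with different mobility is also studied in \cite{Deng,Hajri}.

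The bandit formulation rules out contamination from the start. However, the same memory can be used to undo contamination. If the mixture changes from one pilot to the next, a Kalman filter can separate the users over time, as in the pilot hopping scheme of S{\o}rensen and de Carvalho \cite{Sorensen}. Every user is then observed all the time, although never alone. It is thus natural to ask whether the best pilot \emph{allocation} is also the best \emph{use} of the pilots.

Previous papers answer related questions. Hassibi and Hochwald \cite{HH} show that orthogonal training is optimal for block fading, which has no memory across blocks, when there are at least as many pilot symbols as transmit antennas. Dong, Tong and Sadler \cite{Dong} optimize the placement of pilots on a single Gauss--Markov link. For several Gaussian sources that are measured separately, Le Ny, Feron and Dahleh \cite{LeNy} analyze a relaxation of the scheduling problem, and Dance and Silander \cite{Dance} prove indexability for costs that include the error variance and its logarithm. Noh, Zoltowski, Sung and Love \cite{Noh} allow arbitrary linear pilots on a Gauss--Markov vector channel, but they optimize one step at a time and leave the joint optimization over time aside. \emph{Spatial} correlation can remove the capacity limit caused by contamination \cite{BHS}. We are not aware of an exact converse for shared pilots that exploit \emph{temporal} correlation. The difficulty is that a shared pilot correlates the estimation errors of the users. The state becomes a full covariance matrix, and the problem does not decompose even after the pilot constraint is relaxed.

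The objective of this paper is to prove such a converse. We keep the idealization of \cite{LADP} that a pilot sent alone gives perfect CSI. We work with Gauss--Markov Rayleigh fading in continuous time, an average pilot rate, and rewards that depend on the error variance $s$ of each user. The finite-state allocation problem of \cite{LADP} is not treated, see Remark~\ref{rem:finite}. Our main contributions are the following.
\begin{itemize}
\item We assign to each user a share of the pilots of any linear training scheme, and we prove a sharp inequality between this share and the logarithm of the user's error (Theorem~\ref{th:dilog}). It holds on every sample path and for every horizon.
\item For rewards that are convex in $\log(1/s)$, we determine the throughput region of all adaptive linear schemes (Theorem~\ref{th:region}). It is the region of Whittle's relaxation, and periodic orthogonal pilots attain it. The number of users, their coherence times and the pilot rate are arbitrary.
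\item For the zero-forcing rate formula at finite SNR, we prove that periodic orthogonal pilots are optimal whenever they keep each error below $(1-3/\mathrm{SNR})/4$ (Theorem~\ref{th:finite} and Remark~\ref{rem:rates}).
\item For general convex rewards we show that sharing saves at most half of the pilots (Proposition~\ref{prop:convex}). We give two users for which it strictly lowers the weighted mean square error (Theorem~\ref{th:gain}), so a condition on the rewards is needed.
\end{itemize}

The paper is organized as follows. Section~\ref{sec:model} describes the model, and Section~\ref{sec:relax} solves the relaxed allocation problem. Section~\ref{sec:opt} proves that its solution is optimal among all linear schemes under the above conditions. Section~\ref{sec:error} estimates the loss for other rewards. Section~\ref{sec:many} treats pilots that must be sent at prescribed times. The longer proofs are in the Appendix.

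\section{Model Description}\label{sec:model}

We consider one BS and $N$ users. The channel $x_n(t)$, $t\geq0$, of user $n$ is a zero-mean circularly symmetric complex Gaussian process with covariance $e^{-\gamma_n|t-t'|/2}$, where $\gamma_n>0$. Channels are independent across users. The Markov property states that, for $t\leq t'$,
\begin{equation}\label{eq:markov}
x_n(t')=e^{-\gamma_n(t'-t)/2}x_n(t)+\xi,\qquad \E|\xi|^2=1-e^{-\gamma_n(t'-t)},
\end{equation}
where $\xi$ is independent of the channel up to time $t$.

The $j$th pilot symbol is sent at time $t_j\geq 0$. User $n$ transmits $c_{jn}\in\mathbb{C}$ on it, and the BS observes
\[
y_j=\sum_{n=1}^N c_{jn}x_n(t_j)+z_j .
\]
Our upper bounds hold for any jointly circular Gaussian noise $(z_j)$ that is independent of the channels. Achievability always refers to $z_j=0$. A BS with several spatially uncorrelated antennas sees independent copies of this model with the same $(t_j,c_j)$, and all results apply to it unchanged.

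\begin{definition}
A \emph{scheme} chooses $t_j\geq t_{j-1}$ and $c_j=(c_{j1},\ldots,c_{jN})$ from the earlier observations and independent randomization. Let $J(T)$ be the number of pilots sent up to time $T$. The scheme has \emph{budget} $M>0$ if, for some constant $C$, we always have $J(T)\leq MT+C$ for all $T$. It is \emph{orthogonal} if each $c_j$ has exactly one nonzero entry.
\end{definition}

In particular, a slotted system with $M$ pilot symbols per slot has budget $M$, whatever sequences, powers, reuse or hopping it employs.

Let $\Sigma(t)$ be the conditional covariance matrix of $(x_1(t),\ldots,x_N(t))$ given the history up to time $t$. The \emph{error} of user $n$ is $s_n(t)=\Sigma_{nn}(t)\in[0,1]$. It is positive except possibly at pilot times. Given the earlier history, $(t_j,c_j)$ is a constant. By induction on $j$, the conditional law of the channels is therefore the same as if the realized sequence $(t_j,c_j)$ had been fixed in advance. Hence an inequality for $\Sigma$ that is proved for all deterministic sequences holds on every sample path of every scheme.

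\begin{remark}\label{rem:finite}
If the channels take finitely many values and observations are exact, one pilot with generic coefficients identifies all $N$ channels. This is an artifact of quantization. For this reason pilot sharing has to be studied on a continuous channel model.
\end{remark}

\subsection{Throughput maximization problem}

All users are served at all times, and user $n$ earns reward at rate $R_n(s_n(t))$. Throughout, $R_n:(0,1]\to[0,\infty)$ is continuous, strictly decreasing and integrable. The \emph{throughput} of user $n$ is
\[
\bar R_n=\liminf_{T\to\infty}\frac1T\,\E\int_0^T R_n(s_n(t))\,dt .
\]
The \emph{throughput region} $\mathcal{R}(M)$ is the set of vectors $r\in\mathbb{R}^N$ such that some scheme with budget $M$ has $\bar R_n\geq r_n$ for all $n$. We will use either of the following two assumptions.

\begin{assumption}[A1]
The function $u\mapsto R_n(e^{-u})$ is convex on $[0,\infty)$.
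\end{assumption}

\begin{assumption}[A2 at level $\theta\in(0,1)$]
The function $s\mapsto (R_n(s)-R_n(\theta))/(1-s)$ is convex on $(0,\theta]$.
\end{assumption}

\begin{remark}\label{rem:rates}
Both assumptions are preserved by positive weights. The reward $\log(1/s)$ satisfies A1. It is the mutual information between the current channel and the observations, which is used as a measure of freshness in \cite{SunCyr}. The usual zero-forcing rate formula \cite[Ch.~3]{MLYN} has the form
\begin{equation}\label{eq:zf}
R(s)=\log\Big(1+\frac{a(1-s)}{s+\zeta}\Big),
\end{equation}
where $a>0$ is the array gain of the user and $\zeta=1/\mathrm{SNR}$. For $\zeta=0$ it equals $\log(1/s)+\log a+O(s)$. It satisfies A1 if $\zeta=0$ and $a\leq1$. For every $a$, it satisfies A2 at all levels $\theta\leq(1-3\zeta)/4$. See Appendix~\ref{app:zf}.
\end{remark}

\section{Lagrangian relaxation and Whittle's index}\label{sec:relax}

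We first restrict attention to orthogonal schemes. Since the budget constrains only the average pilot rate, this is Whittle's relaxation \cite{Whittle} of the allocation problem. The results of this section are elementary and of a standard type, compare \cite{LADP,Dance}.

A time $r$ after a user was measured exactly, its error is $1-e^{-\gamma_n r}$. Periodic orthogonal pilots at rate $\rho>0$ thus give the throughput
\[
U_n(\rho)=\rho\int_0^{1/\rho}R_n(1-e^{-\gamma_nr})\,dr,
\]
and the error peaks at $\theta_n(\rho)=1-e^{-\gamma_n/\rho}$. We set $U_n(0)=R_n(1)$, which makes $U_n$ continuous on $[0,\infty)$. Let
\[
\mathcal{U}(M)=\Big\{r:\ r_n\leq U_n(\rho_n)\text{ for all }n,\text{ for some }\rho_n\geq0\text{ with }\sum_n\rho_n\leq M\Big\}.
\]

\begin{definition}
Whittle's index of user $n$ at error $\theta\in(0,1)$ is
\begin{equation}\label{eq:index}
W_n(\theta)=\int_0^\infty\big(R_n(1-e^{-\gamma_nr})-R_n(\theta)\big)^+dr
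=\frac1{\gamma_n}\int_0^\theta\frac{R_n(s)-R_n(\theta)}{1-s}\,ds>0 .
\end{equation}
\end{definition}

By the next lemma, $W_n(\theta)$ is the price per pilot at which it is optimal to measure the user when its error reaches $\theta$.

\begin{lemma}\label{lem:relax}
\begin{enumerate}
\item We have $U_n(\rho)=\inf_{0<\theta<1}\{R_n(\theta)+\rho W_n(\theta)\}$, and for $\rho>0$ the infimum is attained at $\theta_n(\rho)$. In particular $U_n$ is concave and non-decreasing.
\item Suppose that a scheme with budget $M$ admits random variables $D_n(T)\geq0$ with $\sum_nD_n(T)\leq J(T)$ and
\begin{equation}\label{eq:key}
\int_0^T\big(R_n(s_n(t))-R_n(\theta)\big)^+dt\leq W_n(\theta)D_n(T)
\end{equation}
for all $n$, $T$ and $\theta\in(0,1)$. Then its throughput vector lies in $\mathcal{U}(M)$.
\item The throughput region of orthogonal schemes is $\mathcal{U}(M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
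For $\rho>0$ we have $U_n(\rho)-R_n(\theta)=\rho\int_0^{1/\rho}(R_n(1-e^{-\gamma_nr})-R_n(\theta))\,dr\leq\rho W_n(\theta)$, with equality at $\theta_n(\rho)$. The case $\rho=0$ is clear. This proves 1).

For 2), put $\rho_n(T)=\E D_n(T)/T$. By \eqref{eq:key} and 1), the expected average reward of user $n$ on $[0,T]$ is at most $U_n(\rho_n(T))$. Let $T\to\infty$ along a sequence on which all $\rho_n(T)$ converge. The limits sum to at most $M$, and $U_n$ is continuous.

Under an orthogonal scheme, $s_n=1$ before the first pilot of user $n$, and $s_n\geq1-e^{-\gamma_nr}$ when its last pilot has age $r$. So \eqref{eq:key} holds with $D_n(T)$ equal to the number of pilots of user $n$. Periodic pilots attain $\mathcal{U}(M)$, which proves 3).
\end{proof}

\section{Optimality among all linear schemes}\label{sec:opt}

In this section we show that, under A1, inequality \eqref{eq:key} holds for every scheme. We first need a replacement for the number of pilots of a user.

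\subsection{The share of a user}

Fix a deterministic sequence $(t_j,c_j)$. We regard the Gaussian variables as vectors with inner product $\langle u,v\rangle=\E[\bar uv]$. Let $\mathcal{H}_n$ be the closed span of $\{x_n(t):t\geq0\}$, and let $P_n$ be the orthogonal projection onto it. The spaces $\mathcal{H}_n$ are mutually orthogonal. Let $\Pi(t)$ be the orthogonal projection onto the span of the observations made up to time $t$.

\begin{definition}
Let $K_n(t)$ be the restriction of $P_n\Pi(t)P_n$ to $\mathcal{H}_n$. The \emph{share} of user $n$ is $D_n(t)=\tr K_n(t)$.
\end{definition}

In statistics, a trace of this kind is called the effective number of degrees of freedom of a smoother \cite{HT}. The following properties are immediate.
\begin{itemize}
\item[(K1)] $K_n(t)$ has finite rank and $0\preceq K_n(t)\preceq I$. It is zero before the first pilot and constant between pilots. Each pilot adds to it an operator $ee^*$ of rank at most one.
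\item[(K2)] $s_n(t)=\langle x_n(t),(I-K_n(t))x_n(t)\rangle$, since the estimate of $x_n(t)$ is $\Pi(t)x_n(t)$.
\item[(K3)] The variable $\xi$ in \eqref{eq:markov} satisfies $K_n(t)\xi=0$, since it is orthogonal to all observations up to time $t$.
\item[(K4)] $\sum_nD_n(t)\leq\tr\Pi(t)\leq J(t)$.
\end{itemize}

We write $\log^+=\max\{\log,0\}$ and use the dilogarithm
\[
\Li(\theta)=\sum_{i\geq1}\frac{\theta^i}{i^2}=-\int_0^1\log(1-\theta k)\frac{dk}{k}.
\]
Expanding $1/(1-s)$ in a power series gives, for $\theta\in(0,1]$,
\begin{equation}\label{eq:single}
\gamma_n\int_0^\infty\log^+\frac{\theta}{1-e^{-\gamma_nr}}\,dr=\int_0^\theta\frac{\log(\theta/s)}{1-s}\,ds=\Li(\theta).
\end{equation}
This is the value of one isolated, uncontaminated pilot. The next theorem says that a unit of share is never worth more.

\begin{theorem}\label{th:dilog}
For every scheme, every user $n$, every $T>0$ and every $\theta\in(0,1]$, on every sample path,
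\begin{equation}\label{eq:dilog}
\gamma_n\int_0^T\log^+\frac{\theta}{s_n(t)}\,dt\;\leq\;\tr\Li\big(\theta K_n(T)\big)\;\leq\;\Li(\theta)\,D_n(T).
\end{equation}
\end{theorem}

The idea of the proof is to compare the scheme with a continuum of orthogonal schedules, one for each $k\in(0,1)$. We drop the user index and process simultaneous pilots one at a time. We exclude the finitely many $k$ that are eigenvalues of $K$ at some stage up to time $T$. Define the \emph{virtual error}
\begin{equation}\label{eq:virtual}
\sigma_k(t)=k\big\langle x,(I-K)(kI-K)^{-1}x\big\rangle=k+k(1-k)\big\langle x,(kI-K)^{-1}x\big\rangle,
\end{equation}
where $x=x(t)$ and $K=K(t)$. If $K$ is a projection, as it is under noiseless orthogonal pilots, then $\sigma_k=s$. In general $\sigma_k$ can be any real number.

Let $\nu(k)$ be the number of eigenvalues of $K(T)$ that exceed $k$, counted with multiplicity. The first lemma shows that $\sigma_k$ is positive and small for no longer than the error of a user with $\nu(k)$ orthogonal pilots. The second recovers the true error from the virtual ones. The proofs are in Appendices~\ref{app:time} and~\ref{app:boole}.

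\begin{lemma}\label{lem:time}
For every $d\in(0,1)$, the set $\{t\in[0,T]:0<\sigma_k(t)<d\}$ has measure at most $-\nu(k)\log(1-d)/\gamma$.
\end{lemma}

\begin{lemma}\label{lem:boole}
If $t$ is not a pilot time, then
\[
\log^+\frac{\theta}{s(t)}\leq\int_0^1\mathbf{1}\{0<\sigma_k(t)<\theta k\}\,\frac{dk}{k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:dilog}]
Integrate Lemma~\ref{lem:boole} over $t$, exchange the integrals, and apply Lemma~\ref{lem:time} with $d=\theta k$. With $\lambda$ running over the nonzero eigenvalues of $K(T)$, we get
\[
\gamma\int_0^T\log^+\frac{\theta}{s(t)}\,dt\leq-\int_0^1\nu(k)\log(1-\theta k)\frac{dk}{k}
=-\sum_\lambda\int_0^\lambda\log(1-\theta k)\frac{dk}{k}=\sum_\lambda\Li(\theta\lambda).
\]
Since $0\leq\lambda\leq1$, the power series gives $\Li(\theta\lambda)\leq\lambda\,\Li(\theta)$.
\end{proof}

\begin{remark}
The quadratic term of the series shows that the last two expressions in \eqref{eq:dilog} differ by at least $\frac{\theta^2}{4}\tr(K_n-K_n^2)$. This is an explicit penalty for contamination. It vanishes only if $\Pi(T)$ commutes with $P_n$, that is, if the contribution of user $n$ to every observation can be recovered exactly.
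\end{remark}

\subsection{The throughput region}

We can now state the main result.

\begin{theorem}\label{th:region}
Assume that A1 holds for every user. Then $\mathcal{R}(M)=\mathcal{U}(M)$ for every $M>0$. That is, for every scheme there is a periodic orthogonal scheme with the same budget that gives each user at least the same throughput.
\end{theorem}
\begin{proof}
Fix $n$ and $\theta\in(0,1)$. The function $u\mapsto(R_n(e^{-u})-R_n(\theta))^+$ is convex and vanishes for $u\leq\log(1/\theta)$. It is therefore a positive mixture of the functions $(u-u')^+$ with $u'\geq\log(1/\theta)$. In other words, there is a positive measure $\mu$ on $(0,\theta]$ such that
\[
\big(R_n(s)-R_n(\theta)\big)^+=\int\log^+\frac vs\,\mu(dv).
\]
By \eqref{eq:index} and \eqref{eq:single} we have $\gamma_nW_n(\theta)=\int\Li(v)\,\mu(dv)$. Integrating Theorem~\ref{th:dilog} at level $v$ against $\mu$ gives \eqref{eq:key}, with $D_n(T)$ the share of user $n$. The result follows from (K4) and Lemma~\ref{lem:relax}.
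\end{proof}

For logarithmic rewards the optimal scheme is explicit.

\begin{corollary}\label{cor:log}
Let $R_n(s)=w_n\log(1/s)$ with $w_n>0$, so that $W_n(\theta)=w_n\Li(\theta)/\gamma_n$. For $W>0$ define $\theta_n$ and $\rho_n$ by
\[
W_n(\theta_n)=W,\qquad\rho_n=-\gamma_n/\log(1-\theta_n),\qquad\text{if }W<w_n\pi^2/(6\gamma_n),
\]
and by $\theta_n=1$, $\rho_n=0$ otherwise. There is a unique $W$ with $\sum_n\rho_n=M$. For this $W$, the maximum of $\sum_n\bar R_n$ over all schemes with budget $M$ equals
\[
WM+\sum_nw_n\log(1/\theta_n).
\]
It is attained by giving each user with $\rho_n>0$ a pilot of its own at time $0$ and whenever its index reaches $W$.
\end{corollary}
\begin{proof}
The sum $\sum_n\rho_n$ is continuous in $W$ and decreases from $\infty$ to $0$, strictly as long as it is positive. This determines $W$. By Lemma~\ref{lem:relax} and $\Li(1)=\pi^2/6$, we have $U_n(\rho)\leq w_n\log(1/\theta_n)+\rho W$ for all $\rho\geq0$, with equality at $\rho_n$. Sum over $n$ and apply Theorem~\ref{th:region}.
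\end{proof}

\subsection{Rates at finite SNR}

A reward that satisfies A1 is unbounded, so A1 excludes \eqref{eq:zf} with $\zeta>0$. For such rewards we use a second inequality, which treats all users jointly. Its proof is in Appendix~\ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
For each $n$ let $f_n:(0,1]\to[0,\infty)$ be convex and vanish near $1$, with $F_n=\int_0^1f_n(s)\,ds\in(0,\infty)$. Then, for every scheme and on every sample path,
\[
\sum_{n=1}^N\frac{\gamma_n}{F_n}\int_0^T(1-s_n(t))f_n(s_n(t))\,dt\leq J(T).
\]
\end{lemma}

\begin{theorem}\label{th:finite}
Let $\rho_1,\ldots,\rho_N>0$, and assume that each $R_n$ satisfies A2 at level $\theta_n=\theta_n(\rho_n)$. Then every scheme with budget $M$ satisfies
\begin{equation}\label{eq:hyper}
\sum_{n=1}^N\frac{\bar R_n-U_n(\rho_n)}{W_n(\theta_n)}\leq M-\sum_{n=1}^N\rho_n .
\end{equation}
In particular, a scheme that gives each user at least $U_n(\rho_n)$ needs $M\geq\sum_n\rho_n$. If $M=\sum_n\rho_n$ and the indices $W_n(\theta_n)$ are equal, then periodic orthogonal pilots with rates $\rho_n$ maximize $\sum_n\bar R_n$ over all schemes.
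\end{theorem}
\begin{proof}
Let $f_n(s)=(R_n(s)-R_n(\theta_n))^+/(1-s)$. This function is nonnegative, convex on $(0,\theta_n]$ and zero from $\theta_n$ on, so it is convex. By \eqref{eq:index}, $F_n=\gamma_nW_n(\theta_n)$. Take expectations in Lemma~\ref{lem:matrix}, divide by $T$ and let $T\to\infty$. This gives $\sum_n(\bar R_n-R_n(\theta_n))/W_n(\theta_n)\leq M$. Now substitute $R_n(\theta_n)=U_n(\rho_n)-\rho_nW_n(\theta_n)$.
\end{proof}

Assumption A2 restricts only the orthogonal operating point. The competing scheme may have errors of any size.

\section{Error estimation}\label{sec:error}

We now estimate the error made by considering only allocations when the rewards are merely convex. The main example is $R_n(s)=w_n(1-s)$, which corresponds to the weighted mean square error. The proofs are in Appendices~\ref{app:convex} and~\ref{app:gain}.

\begin{proposition}\label{prop:convex}
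Let every $R_n$ be convex, let $\rho_n>0$ and put $\theta_n=\theta_n(\rho_n)$. If a scheme with budget $M$ gives each user at least $U_n(\rho_n)$, then
\[
M\geq\frac12\sum_n\rho_n\qquad\text{and}\qquad M\geq\sum_n(1-\theta_n)\rho_n .
\]
\end{proposition}

Sharing therefore saves at most half of the pilots, and the fraction saved tends to zero as the peak errors $\theta_n$ become small. The next theorem shows that sharing can nevertheless be strictly better.

\begin{theorem}\label{th:gain}
Let $N=2$, $\gamma_1=\gamma_2=1$, $M=9/4$, $R_1(s)=1-s$ and $R_2(s)=w(1-s)$, where
\[
w=\frac{1-\frac32e^{-1/2}}{1-5e^{-4}}\approx0.0993 .
\]
Then some deterministic scheme with budget $M$ has a strictly larger value of $\bar R_1+\bar R_2$ than every orthogonal scheme with budget $M$.
\end{theorem}

In this scheme user~1 transmits weakly on the pilot of user~2, just before its own pilot is due. Its error is reduced at the moment when it is largest, and its own pilot then removes most of the contamination suffered by user~2. The two users can also be read as two eigen-directions of one spatially correlated channel. Sounding one eigen-direction at a time, as the greedy design of \cite{Noh} does, is then not optimal in the long run in our model.

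\section{Asymptotic optimality in the many users setting}\label{sec:many}

The periodic schemes above choose their pilot times freely. If the times are prescribed, all our upper bounds remain valid. The next proposition shows how closely an allocation can approach them. Its proof is in Appendix~\ref{app:many}.

\begin{proposition}\label{prop:many}
\begin{enumerate}
\item Suppose that $t_j=j/M$. Let $\rho_n\geq0$ with $\sum_n\rho_n\leq M$, and let $b\geq2$ be an integer with $b^3\max_n\rho_n\leq M$. Then some orthogonal scheme gives each user at least $\frac{b-1}{b+1}U_n(\rho_n)$.
\item Suppose that pilots are sent only at integer times, and that a class of $N'$ users takes $M'\leq N'$ pilots per slot in round-robin order. Let $\tau=N'/M'$. If $\tau$ is an integer, each of these users obtains $U_n(1/\tau)$. For any $\tau$, a user with reward $\log(1/s)$ obtains at least $U_n(1/\tau)-1/(8\lfloor\tau\rfloor^2)$.
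\end{enumerate}
\end{proposition}

Consider the scaling of \cite{LADP}: there are finitely many classes of identical users in fixed proportions, $N\to\infty$, and $M$ is proportional to $N$. By concavity, the rates that maximize $\sum_nU_n(\rho_n)$ can be taken equal within each class and independent of $N$. Assume either that A1 holds for all users, or that these rates are positive and A2 holds at the levels $\theta_n(\rho_n)$. In the second case the optimal rates use the whole budget and equalize the derivatives $U_n'(\rho_n)=W_n(\theta_n(\rho_n))$. In both cases, Theorem~\ref{th:region} or Theorem~\ref{th:finite} shows that $\sum_nU_n(\rho_n)$ bounds the total throughput of every scheme.

With evenly spaced pilot symbols, part 1) then gives an allocation that attains a fraction $1-O(N^{-1/3})$ of the optimum over all linear schemes. If instead all pilots are sent at the start of a slot and the optimal periods are at least one slot, part 2) bounds the loss caused by non-integer periods for logarithmic rewards. We do not prove exact optimality for such periods.

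\section{Conclusions}

We have studied whether pilot contamination can be exploited over independent Gauss--Markov channels when a pilot sent alone gives perfect CSI. Under an average pilot rate, it cannot be exploited if the rewards are convex in the logarithm of the error. The same is true for the zero-forcing rate formula at operating points with accurate CSI. In these cases the restless bandit formulation loses nothing, and Whittle's index describes the best of all linear training schemes. For the weighted mean square error, sharing can give a strict gain, worth at most a factor of two in pilots. The exact region in that case remains open. So do the cases of noisy pilots with limited power and of fading that is not Markovian.

\appendix

\subsection{Proof of Lemma~\ref{lem:time}}\label{app:time}

\emph{Between pilots.} Let $t\leq t'$ with no pilot in $(t,t']$. The operator $A=k(I-K)(kI-K)^{-1}$ is self-adjoint, and $A\xi=\xi$ by (K3). Since $\xi$ is orthogonal to $x(t)$, \eqref{eq:markov} gives
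\begin{equation}\label{eq:flow}
\sigma_k(t')=e^{-\gamma(t'-t)}\sigma_k(t)+1-e^{-\gamma(t'-t)} .
\end{equation}

\emph{At a pilot.} By (K1), the number of eigenvalues of $K$ above $k$ starts at zero and never decreases. Call a pilot a \emph{reset} if it increases this number. There are at most $\nu(k)$ resets up to time $T$.

We claim that any other pilot does not decrease $\sigma_k$. Let $B=kI-K$ before the pilot and $B'=B-ee^*$ after it. Restrict both operators to the finite-dimensional space spanned by $x$, $e$ and the range of $K$, which they leave invariant. They are invertible and have the same number of negative eigenvalues. Hence
\[
\beta:=1-\langle e,B^{-1}e\rangle=\frac{\det B'}{\det B}>0 .
\]
The Sherman--Morrison formula gives
\[
\langle x,(B')^{-1}x\rangle=\langle x,B^{-1}x\rangle+\frac{|\langle e,B^{-1}x\rangle|^2}{\beta},
\]
and the claim follows from the second expression in \eqref{eq:virtual}.

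\emph{Counting.} Initially $\sigma_k=1$. By \eqref{eq:flow} and the claim, $\sigma_k\geq1$ until the first reset. The resets cut the rest of $[0,T]$ into at most $\nu(k)$ intervals. Let $t<t'$ lie inside one of them, with $\sigma_k(t)>0$ and $\sigma_k(t')<d$. The right side of \eqref{eq:flow} is increasing in $\sigma_k(t)$, and all jumps between $t$ and $t'$ are upward. Therefore $d>\sigma_k(t')>1-e^{-\gamma(t'-t)}$, that is, $t'-t<-\log(1-d)/\gamma$. Each interval thus contributes measure at most $-\log(1-d)/\gamma$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:boole}}\label{app:boole}

The argument is a multiplicative version of Boole's classical computation of the level sets of a rational function \cite{Boole}. Let $E_\lambda$ be the projection onto the eigenspace of $K(t)$ for the eigenvalue $\lambda$. By \eqref{eq:virtual},
\[
m(k):=\frac{\sigma_k(t)}{k}=\sum_{i=1}^p\frac{q_i}{k-\lambda_i},\qquad q_i=(1-\lambda_i)\|E_{\lambda_i}x(t)\|^2,
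\]
where we keep only the distinct eigenvalues $\lambda_1<\cdots<\lambda_p$ with $q_i>0$. Thus $\lambda_p<1$, and $\sum_iq_i=s(t)$ by (K2). Since $t$ is not a pilot time, $x(t)$ has a nonzero component in the kernel of $K(t)$. This follows from (K3) applied at the last pilot time, and it is trivial if there has been no pilot. Hence $\lambda_1=0$.

The function $m$ decreases strictly from $+\infty$ to $-\infty$ on each interval $(\lambda_i,\lambda_{i+1})$, and from $+\infty$ to $0$ on $(\lambda_p,\infty)$. So $m=\theta$ has $p$ solutions $a_i$, and $m=0$ has $p-1$ solutions $b_i$, with
\[
0=\lambda_1<a_1<b_1<\lambda_2<\cdots<b_{p-1}<\lambda_p<a_p .
\]
The set of $k>0$ with $0<m(k)<\theta$ is the union of the intervals $(a_i,b_i)\subset(0,1)$ and of $(a_p,\infty)$. The integral in the lemma therefore equals
\begin{equation}\label{eq:levelset}
\sum_{i<p}\log\frac{b_i}{a_i}+\log^+\frac1{a_p}\;\geq\;\log\frac{\prod_{i<p}b_i}{\prod_{i\leq p}a_i}.
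\end{equation}
Let $Q(k)=\prod_i(k-\lambda_i)$. Comparing roots and leading coefficients gives the polynomial identities
\[
Q(k)m(k)=s(t)\prod_{i<p}(k-b_i),\qquad\theta Q(k)-Q(k)m(k)=\theta\prod_{i\leq p}(k-a_i).
\]
Add them and set $k=0$. As $Q(0)=0$, we obtain $s(t)\prod_{i<p}b_i=\theta\prod_{i\leq p}a_i$. The right side of \eqref{eq:levelset} is thus $\log(\theta/s(t))$. The integral is also nonnegative, which completes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Let $\Gamma=\mathrm{diag}(\gamma_n)$. Initially $\Sigma=I$. By \eqref{eq:markov}, $\dot\Sigma=\Gamma-(\Gamma\Sigma+\Sigma\Gamma)/2$ between pilots. Each pilot subtracts from $\Sigma$ a positive semidefinite matrix of rank at most one.

Fix $v_1,\ldots,v_N\in(0,1]$ and put
\[
V=\mathrm{diag}(v_n),\qquad S=V^{-1/2}\Sigma V^{-1/2},\qquad\Psi=\tr\psi(S),\qquad\psi(u)=\big((1-u)^+\big)^2 .
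\]
Then $\Psi\geq0$. Initially $\Psi=0$, because $S=V^{-1}\succeq I$.

\emph{At a pilot.} Let $\lambda_1\geq\cdots\geq\lambda_N$ and $\lambda_1'\geq\cdots\geq\lambda_N'\geq0$ be the eigenvalues of $S$ before and after the pilot. Interlacing \cite[Sec.~4.3]{HJ} gives $\lambda_i'\geq\lambda_{i+1}$ for $i<N$. Since $\psi$ is nonnegative and non-increasing, $\Psi$ increases by at most $\psi(\lambda'_N)\leq1$.

\emph{Between pilots.} We have $\dot S=\Gamma V^{-1}-(\Gamma S+S\Gamma)/2$. The function $\psi$ is continuously differentiable and $\psi'(S)$ commutes with $S$. Hence
\[
-\dot\Psi=-\tr\big(\psi'(S)\dot S\big)=\sum_n\frac{2\gamma_n}{v_n}\,[g_n(S)]_{nn},\qquad g_n(u)=(1-u)^+(1-v_nu).
\]
The function $g_n$ is convex because $0<v_n\leq1$. Jensen's inequality for the spectral measure of $S$ at the $n$th coordinate vector gives $[g_n(S)]_{nn}\geq g_n(S_{nn})=g_n(s_n/v_n)$.

The total decrease of $\Psi$ between pilots is at most its total increase at pilots. Therefore
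\begin{equation}\label{eq:hinge}
\sum_n\int_0^T\frac{2\gamma_n}{v_n^2}\,(v_n-s_n(t))^+(1-s_n(t))\,dt\leq J(T).
\end{equation}

\emph{Averaging.} Let $\mu_n$ be the second derivative of $f_n$, which is a positive measure on $(0,1)$. Then $f_n(s)=\int(v-s)^+\mu_n(dv)$ and $F_n=\frac12\int v^2\mu_n(dv)$. Draw the $v_n$ independently from the probability measures $v^2\mu_n(dv)/(2F_n)$. The average of \eqref{eq:hinge} over this choice is the stated inequality. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:convex}}\label{app:convex}

Let $f_n=(R_n-R_n(\theta_n))^+$, which is convex. By the hypothesis and Lemma~\ref{lem:relax},
\begin{equation}\label{eq:hyp}
\liminf_{T\to\infty}\frac1T\,\E\int_0^Tf_n(s_n(t))\,dt\geq\rho_nW_n(\theta_n).
\end{equation}
For $v\in(0,1)$ we have $(v-s)^+\leq v\log^+(v/s)$ and
\[
v\,\Li(v)=\sum_{i\geq1}\frac{v^{i+1}}{i^2}\leq2\sum_{i\geq1}\frac{v^{i+1}}{i(i+1)}=2\int_0^v\frac{v-s}{1-s}\,ds .
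\]
Write $f_n$ as a positive mixture of the functions $(v-s)^+$ with $v\leq\theta_n$. Theorem~\ref{th:dilog} and \eqref{eq:index} then give $\int_0^Tf_n(s_n(t))\,dt\leq2W_n(\theta_n)D_n(T)$. Together with \eqref{eq:hyp} and (K4), this yields $\sum_n\rho_n\leq2M$.

For the second bound, apply Lemma~\ref{lem:matrix} to the same $f_n$. We have $F_n\leq\gamma_nW_n(\theta_n)$ and $(1-s)f_n(s)\geq(1-\theta_n)f_n(s)$. So \eqref{eq:hyp} yields $\sum_n(1-\theta_n)\rho_n\leq M$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:gain}}\label{app:gain}

For $\gamma=1$ and reward $1-s$, the index at the peak error of period $\tau$ is $\int_0^\tau(e^{-r}-e^{-\tau})\,dr=1-(1+\tau)e^{-\tau}$. By the choice of $w$, the periods $1/2$ for user~1 and $4$ for user~2 have equal indices. Their rates sum to $9/4$. By Lemma~\ref{lem:relax}, they maximize the total throughput over all orthogonal schemes. Put $\theta=1-e^{-1/2}$ and note that
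\begin{equation}\label{eq:numbers}
\theta^2>0.154>0.139>w(1+\theta).
\end{equation}

Fix $\delta\in(0,1/2)$ and $\varepsilon\geq0$. Measure user~1 alone at all multiples of $1/2$. At the times $t=4i-\delta$, $i\geq1$, observe $y=x_2(t)+\varepsilon x_1(t)$. For $\varepsilon=0$ this is an optimal orthogonal scheme. We compare $\varepsilon>0$ with $\varepsilon=0$ on a cycle $[t,t+4)$. Ignoring observations can only increase errors, so we may use suboptimal estimators for $\varepsilon>0$.

\emph{User 1.} Its own last pilot gives the same error as for $\varepsilon=0$. At time $t$ this error is $p=1-e^{-(1/2-\delta)}\leq\theta$. Using also $y$, and treating $x_2(t)$ as independent noise of variance one, lowers it by $\varepsilon^2p^2/(1+\varepsilon^2p)$. At time $t+r$ with $r<\delta$, this reduction is multiplied by $e^{-r}$. User~1 therefore gains at least
\[
(1-e^{-\delta})\frac{\varepsilon^2p^2}{1+\varepsilon^2p}=(\theta^2+o(1))\,\varepsilon^2\delta\qquad\text{as }\varepsilon,\delta\to0 .
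\]

\emph{User 2.} Estimate $x_2(t)$ by $y$ minus $\varepsilon$ times an estimate of $x_1(t)$. Before time $t+\delta$, the resulting error is at most $\varepsilon^2\theta$. From time $t+\delta$ on, $x_1(t+\delta)$ is known, and the error is at most $\varepsilon^2(1-e^{-\delta})\leq\varepsilon^2\delta$. An error $\eta$ in the estimate of $x_2(t)$ adds at most $e^{-r}\eta$ to $s_2(t+r)$. User~2 therefore loses at most $w(\theta+1)\varepsilon^2\delta$.

By \eqref{eq:numbers}, for small $\varepsilon,\delta>0$ the net gain in every cycle is at least a fixed positive number. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:many}}\label{app:many}

1) We round the periods, as is usual in pinwheel scheduling \cite{Holte,Bamboo}. Users with $\rho_n=0$ receive no pilots. Consider the integers $b^2h2^i$ with $b\leq h<2b$ and $i\geq0$. The smallest is $b^3$, and consecutive ones have ratio at most $1+1/b$. Let $p_n=b^2h_n2^{i_n}$ be the smallest of them that is at least $\frac{b}{b-1}M/\rho_n$. Since $M/\rho_n\geq b^3$,
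\[
p_n\leq\frac{b+1}{b-1}\cdot\frac M{\rho_n},\qquad\sum_n\frac1{p_n}\leq1-\frac1b .
\]

Let $d_h$ be the sum of $1/p_n$ over the users with $h_n=h$. Reserve for these users $\lceil b^2d_h\rceil$ residue classes of the pilot number $j$ modulo $b^2$. In total at most $b^2(1-1/b)+b=b^2$ classes are needed, so this is possible. The classes reserved for $h$ split into at least $b^2hd_h=\sum_{n:h_n=h}2^{-i_n}$ classes modulo $b^2h$.

Take the users with $h_n=h$ in order of increasing $i_n$. When user $n$ is reached, the reserved pilots that are still free form a union of classes modulo $p_n$, and the count above shows that this union is not empty. Give one such class to user $n$. Its throughput is $U_n(M/p_n)$. This is at least $\frac{b-1}{b+1}U_n(\rho_n)$, because $U_n$ is nonnegative, concave and non-decreasing.

2) In round-robin order, the gaps between the pilots of a user equal $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$, and their average is $\tau$. Let $G(r)=\int_0^rR_n(1-e^{-\gamma_nu})\,du$, and let $\hat G$ be its linear interpolation at the integers. The throughput is $\hat G(\tau)/\tau$, whereas $U_n(1/\tau)=G(\tau)/\tau$. The two agree for integer $\tau$. For the reward $\log(1/s)$ we have $|G''(r)|=\gamma_n/(e^{\gamma_nr}-1)\leq1/r$. Hence $G(\tau)-\hat G(\tau)\leq1/(8\lfloor\tau\rfloor)$, and division by $\tau$ gives the claim. \hfill$\square$

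\subsection{Verification of A1 and A2 for the zero-forcing rate}\label{app:zf}

If $\zeta=0$ and $a\leq1$, then $R(e^{-u})=\log(1-a+ae^u)$ is convex, so A1 holds. For general $a$ and $\zeta$, put
\[
A=\frac1{s+\zeta},\qquad B=\frac{a-1}{(a-1)(1-s)+1+\zeta}.
\]
Then $R'=-(A+B)<0$, $R''=A^2-B^2$ and $(1-s)B\leq1$. For $s\leq(1-3\zeta)/4$ we also have $(1-s)A\geq3$. It follows that
\[
(1-s)R''+2R'=(A+B)\big((1-s)(A-B)-2\big)\geq0 .
\]
For $s\leq\theta\leq(1-3\zeta)/4$, the second derivative of $(R(s)-R(\theta))/(1-s)$ is therefore
\[
\frac{(1-s)R''+2R'}{(1-s)^2}+\frac{2(R(s)-R(\theta))}{(1-s)^3}\geq0,
\]
so A2 holds at level $\theta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Marzetta} T.~L. Marzetta, ``Noncooperative cellular wireless with unlimited numbers of base station antennas,'' \emph{IEEE Trans. Wireless Commun.}, vol.~9, no.~11, 2010.

\bibitem{LADP} M.~Larra\~naga, M.~Assaad, A.~Destounis, and G.~S. Paschos, ``Asymptotically optimal pilot allocation over Markovian fading channels,'' arXiv:1608.08413, 2016.

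\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{Deng} R.~Deng, Z.~Jiang, S.~Zhou, and Z.~Niu, ``How often should CSI be updated for massive MIMO systems with massive connectivity?'' arXiv:1707.09093, 2017.

\bibitem{Hajri} S.~E. Hajri, M.~Larra\~naga, and M.~Assaad, ``Heterogeneous Doppler spread-based CSI estimation planning for TDD massive MIMO,'' arXiv:1803.06262, 2018.

\bibitem{Sorensen} J.~H. S{\o}rensen and E.~de~Carvalho, ``Pilot decontamination through pilot sequence hopping in massive MIMO systems,'' arXiv:1505.05717, 2015.

\bibitem{HH} B.~Hassibi and B.~M. Hochwald, ``How much training is needed in multiple-antenna wireless links?'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~4, 2003.

\bibitem{Dong} M.~Dong, L.~Tong, and B.~M. Sadler, ``Optimal insertion of pilot symbols for transmissions over time-varying flat fading channels,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~5, 2004.

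\bibitem{LeNy} J.~Le~Ny, E.~Feron, and M.~A. Dahleh, ``Scheduling continuous-time Kalman filters,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~6, 2011.

\bibitem{Dance} C.~R. Dance and T.~Silander, ``Optimal policies for observing time series and related restless bandit problems,'' arXiv:1703.10010, 2017.

\bibitem{Noh} S.~Noh, M.~D. Zoltowski, Y.~Sung, and D.~J. Love, ``Pilot beam pattern design for channel estimation in massive MIMO systems,'' arXiv:1309.7430, 2013.

\bibitem{BHS} E.~Bj\"ornson, J.~Hoydis, and L.~Sanguinetti, ``Massive MIMO has unlimited capacity,'' \emph{IEEE Trans. Wireless Commun.}, vol.~17, no.~1, 2018.

\bibitem{SunCyr} Y.~Sun and B.~Cyr, ``Information aging through queues: A mutual information perspective,'' in \emph{Proc. IEEE SPAWC}, 2018.

\bibitem{MLYN} T.~L. Marzetta, E.~G. Larsson, H.~Yang, and H.~Q. Ngo, \emph{Fundamentals of Massive MIMO}. Cambridge University Press, 2016.

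\bibitem{HT} T.~J. Hastie and R.~J. Tibshirani, \emph{Generalized Additive Models}. Chapman and Hall, 1990.

\bibitem{Boole} G.~Boole, ``On the comparison of transcendents, with certain applications to the theory of definite integrals,'' \emph{Phil. Trans. R. Soc. London}, vol.~147, 1857.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\bibitem{Holte} R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky, and D.~Varvel, ``The pinwheel: A real-time scheduling problem,'' in \emph{Proc. 22nd Hawaii Int. Conf. System Sciences}, 1989.

\bibitem{Bamboo} L.~Gasieniec, R.~Klasing, C.~Levcopoulos, A.~Lingas, J.~Min, and T.~Radzik, ``Bamboo garden trimming problem,'' in \emph{Proc. SOFSEM}, 2017.

\end{thebibliography}
\end{document}
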